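# List Replicable Reinforcement Learning with Linear Function Approximation

Claude

*Autonomous unpublished manuscript*

## Abstract

A reinforcement learning (RL) algorithm is *strongly list replicable* if, with high probability, the whole sequence of policies that it executes and returns lies in a short list determined by the environment. Zhang et al. (2025) obtained lists of size $O(|S|^3|A|H^3)$ for tabular MDPs and asked about function approximation. We remove the dependence on the numbers of states and actions. For linear MDPs of dimension $d$ and every fixed $\gamma>0$, we give a strongly list replicable algorithm with list size $O(dH^{1+\gamma})$. It uses $\mathrm{poly}(d,H,1/\epsilon)\log(2/\delta)$ episodes, executes only deterministic policies, and needs no reachability assumption. If only the returned policy must lie in a list, size $d(H-1)+1$ suffices. Size $(d-3)(H-1)$ is necessary for both notions. The proof has two main ingredients. The first is a single exploration policy, with $d$ parameters per level, that steers the mean feature to the centroid of all achievable mean features. The second is a monotone truncation rule for general state spaces whose estimation errors do not compound over the horizon.

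## 1 Introduction

Two runs of an RL algorithm in the same environment usually execute different policies and return different answers. List replicability (Dixon et al., 2023; Chase et al., 2023) limits this variation without requiring the runs to share a random seed. Zhang et al. (2025) brought the notion to episodic RL. They call an algorithm *weakly* $k$-list replicable if, with high probability, its output is one of $k$ policies determined by the MDP. They call it *strongly* $k$-list replicable if the same holds for its *trace*, the sequence of executed policies together with the output.

For tabular MDPs with state space $S$, action space $A$ and horizon $H$, their main theorem gives strong list size $O(|S|^3|A|H^3)$. They also obtain weak list size $O(|S|^2|A|H^2)$ and a lower bound of order $|S||A|H$. Their upper bounds count threshold comparisons made at individual states and actions, so they give nothing for infinite state spaces. Function approximation is among their open directions.

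We show that list size is governed by the dimension of a linear representation. Our setting is the linear MDP model (Jin et al., 2020), with an arbitrary state space and any finite number of actions. Tabular MDPs are the case $d=|S||A|$.

**Theoretical Contributions.** Our main result concerns the strong notion.

**Theorem 1.1** (Informal version of Theorem 6.1 and Corollary 6.2). *Fix an integer $J\ge1$. There is a strongly $k$-list replicable algorithm for $d$-dimensional linear MDPs with*
$$k\le dH\,(JH^{1/J}+1).$$
*It returns an $\epsilon$-optimal policy with probability at least $1-\delta$ and uses $(d+1)^{O(J)}\mathrm{poly}(d,H,1/\epsilon)\log(2/\delta)$ episodes.*

For the weak notion we determine the optimal list size, including its leading constant as $d$ grows.

**Theorem 1.2** (Informal version of Theorem D.1). *Weak list size $d(H-1)+1$ is achievable with $\mathrm{poly}(d,H,1/\epsilon)\log(2/\delta)$ episodes.*

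**Theorem 1.3** (Informal version of Theorem E.1). *For every $\epsilon<1$ and $\delta\le1/(dH)$, the weak list size, and hence the strong one, is at least $(d-3)(H-1)$.*

| | Model | Strong list | Weak list | Samples in terms of $\delta$ |
|---|---|---|---|---|
| Zhang et al. (2025) | tabular | $O(\lvert S\rvert^3\lvert A\rvert H^3)$ | $O(\lvert S\rvert^2\lvert A\rvert H^2)$ | $\mathrm{poly}(1/\delta)$ |
| This paper | linear | $O(dH^{1+\gamma})$ | $d(H-1)+1$ | $\log(1/\delta)$ |

The results have three limitations. With polynomially many episodes, the strong bound exceeds the lower bound by a factor $H^\gamma$. The polynomials in the sample bounds have high degree, higher in $1/\epsilon$ than those of Zhang et al. Finally, we make no claim about running time.

## 2 Related Work

The closest work is Zhang et al. (2025). We use their definitions and their level-by-level organization. We also build on their observation that the set of truncated states is monotone in the truncation threshold. Trace lists for bandits were studied by Chen et al. (2025), and our lower bound adapts the reduction from bandits used by Zhang et al. We know of no earlier list replicability guarantee for RL with function approximation.

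A vector in $\mathbb R^D$ can be estimated with a list of size $D+1$ by rounding with a secluded partition (Vander Woude et al., 2022; Dixon et al., 2023). Chen et al. (2026) determine the sample complexity of this task for coin biases, up to logarithmic factors. Our rounding lemma is a coordinate-by-coordinate form of the staggered tilings used in this area.

In the shared-seed model of Impagliazzo et al. (2022), tabular RL was studied by Eaton et al. (2023), Karbasi et al. (2023) and Hopkins et al. (2025). Eaton et al. (2025) treat linear MDPs. Like them, we use strong convexity to make a weight vector identifiable before rounding it. Shared-seed guarantees do not by themselves give short lists, since each seed may produce its own trace.

Level-by-level exploration of linear MDPs appears in work on deployment efficiency (Huang et al., 2022; Qiao and Wang, 2023). Golowich et al. (2023) and Mhammedi et al. (2023) use truncation to avoid reachability assumptions. It is known that a mixture of $d$ policies, chosen by a barycentric spanner, covers all occupancy measures of a low-rank MDP (see, e.g., Huang et al., 2023). We additionally need the cover to have few parameters and to be stable under perturbation of the MDP.

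## 3 Preliminaries

**Notations.** We write $[N]=\{0,\dots,N-1\}$, $\|\cdot\|$ for the Euclidean norm and $\mathbb B$ for its unit ball. Throughout, $H\ge2$ and $\epsilon,\delta\in(0,1)$. Functions on the state space are measurable, and ties are broken by fixed measurable rules.

**Linear MDPs.** An MDP $M$ has a measurable state space $S$, a finite action space $A$, levels $t\in[H]$ and a fixed initial state $s_0$. The learner knows a feature map $\phi:S\times A\to\mathbb B\subset\mathbb R^d$. For each $t\in[H-1]$ there is an unknown $\mathbb R^d$-valued measure $\mu_t$. Writing $\mu_t[f]=\int f\,d\mu_t$ for bounded $f$, we assume
$$\mathbb E[f(s_{t+1})\mid s_t=s,a_t=a]=\langle\phi(s,a),\mu_t[f]\rangle,\qquad\|\mu_t[f]\|\le\sqrt d\,\|f\|_\infty .$$
The reward at level $t$ is $\langle\phi(s,a),\theta_t\rangle\in[0,1]$, with $\|\theta_t\|\le\sqrt d$. As in Zhang et al. (2025), rewards are known. A tabular MDP satisfies these conditions with one-hot features.

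**Policies and Lists.** Policies are Markov and may depend on the level. Randomized policies appear in the analysis and as intermediate objects, and $\sup_\pi$ ranges over them. All executed and returned policies are deterministic. A policy is $\epsilon$-optimal if its expected total reward $V^\pi$ is at least $V^*-\epsilon$, where $V^*=\sup_\pi V^\pi$.

An algorithm is *strongly $(k,\delta)$-list replicable* if every $M$ has a set $\mathrm{Trace}(M)$ of at most $k$ traces that contains the algorithm's trace with probability at least $1-\delta$. It is *weakly $(k,\delta)$-list replicable* if the same holds for the returned policy.

**Further Notations.** Let $X(s)=\mathrm{conv}\{\phi(s,a):a\in A\}$. For $\sigma\ge0$ define
$$N_s(v)=\max_a|\langle\phi(s,a),v\rangle|,\qquad g_v(s)=\min\{1,N_s(v)\},\qquad\psi_\sigma(s,w)=\max_{x\in X(s)}\Big\{\langle w,x\rangle-\frac\sigma2\|x\|^2\Big\}.$$
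Then
$$|\psi_\sigma(s,w)-\psi_\sigma(s,w')|\le N_s(w-w')\le\|w-w'\|,\qquad N_s(\mu_t[f])\le\|f\|_\infty.\tag{1}$$

Every nonempty finite subset of $\mathbb R^d$ has a *barycentric spanner*: $d$ members, possibly repeated, of which every member is a combination with coefficients in $[-1,1]$ (Awerbuch and Kleinberg, 2008). Hence there are actions $b_1(s),\dots,b_d(s)$ with
$$N_s(v)\le\sum_{i=1}^d|\langle\phi(s,b_i(s)),v\rangle|\quad\text{for all }v.\tag{2}$$

## 4 Overview of New Techniques

Call a quantity *canonical* if it depends on the MDP and the input parameters but not on the run. We make the trace a function of the rounded estimates of $D$ canonical real numbers. Sequential rounding then gives at most $D+1$ traces. The task is to keep $D$ near $dH$ while ensuring that each number can be estimated by the time it is needed.

**The Centroid Policy.** Consider the convex hull of the mean features achievable at level $h$. The probability of any event at level $h+1$ is a nonnegative linear function on this set. At the centroid, such a function is at least $1/(d+1)$ times its maximum. So one policy that attains the centroid covers all events at once. Up to a small error, this policy solves a regularized planning problem and is described by one vector in $\mathbb R^d$ per level.

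**Monotone Truncation.** There is a circularity. A policy designed to accuracy $\eta$ can miss events of probability about $\eta$, yet the next policy's parameters must be estimated far more accurately than $\eta$. Tightening the accuracy by a polynomial factor at each level would cost exponentially many episodes.

We therefore discard a state if it has a large feature in a direction that no policy excites much. The rule is monotone in its threshold. As a result, the estimated set of kept states is sandwiched between the true sets for the two neighboring thresholds, at every level. Each stage averages over its own window of thresholds, and later stages use stricter windows. A stage thus depends only on transitions from states that earlier stages have covered.

**Reusing Prefixes.** Specifying a new policy from level $0$ at each stage would give $D\approx dH^2$. Instead we run an earlier exploration policy up to some level and specify only the remaining levels. Each such switch costs a factor $d+1$ in coverage. We place the switches according to the digits of the level, as in the logarithmic method of Bentley and Saxe (1980).

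## 5 Canonical Planning

This section presents the tools used by the algorithm. Proofs are in Appendix A.

A *filter of length $h$* is a tuple $\kappa$ of functions $\kappa_t:S\to[0,1]$, $t<h$. By convention $\kappa_h\equiv1$. Put
$$Z_t=\prod_{u<t}\kappa_u(s_u),\qquad|v|_{\kappa,t}=\sup_s\kappa_t(s)N_s(v)\le\|v\|.$$
Given $V_h$, $\sigma$ and vectors $\vartheta_t$, consider the recursion
$$w_t=\vartheta_t+\mu_t[V_{t+1}],\qquad V_t(s)=\kappa_t(s)\,\psi_\sigma(s,w_t),\qquad t=h-1,\dots,0.\tag{3}$$
We call $V_0(s_0)$ its *value* and the $w_t$ its *weights*. We use three instances.

- The *reach problem* for $v$ has $\sigma=0$, $\vartheta=0$ and $V_h=g_v$. Its value is $\sup_\pi\mathbb E_\pi[Z_h\,g_v(s_h)]$.
- The *feature problem* for $(\sigma,z)$ has $\vartheta=0$, $w_h=z$ and $V_h=\psi_\sigma(\cdot,z)$. We denote its value by $F_\sigma(z)$.
- The *reward problem* has $h=H-1$, $\sigma=0$, $\vartheta_t=\theta_t$, $w_h=\theta_h$ and $V_h=\psi_0(\cdot,\theta_h)$.

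Let $B=2H\sqrt d$. In all three problems, provided $\|z\|\le1$ and $\sigma\le1/H$, backward induction gives $|\psi_\sigma(s,w_t)|\le H$ and $\|w_t\|\le B$.

Fix $\eta\in(0,1/3]$, and put $\tau=\eta^2/H$ and $\Delta=\tau\eta^2/(2dH^2)$. Let $x(s,w)$ be the unique maximizer in the definition of $\psi_\tau(s,w)$. The *rule with weight $w$* draws, at state $s$, an action whose mean feature is $x(s,w)$. The policy $\pi[w_0,\dots,w_h]$ uses the rule with weight $w_t$ at level $t$. It does not depend on the filter or on the transitions.

Fix $h\le H-2$ and a filter of length $h$. Let $\Phi(\pi)=\mathbb E_\pi[Z_h\,\phi(s_h,a_h)]$, and let $K$ be the closed convex hull of all the $\Phi(\pi)$. Its support function is $F_0$. Let $c$ be the centroid of $C=K+\eta\mathbb B$, and let
$$z^*=\operatorname*{argmin}_{z\in\mathbb R^d}\Psi(z),\qquad\Psi(z)=F_\tau(z)-\langle c,z\rangle+\tfrac12\|z\|^2.$$
The weights $w_0,\dots,w_h$ of the feature problem for $(\tau,z^*)$ are the *centroid weights* of the filter.

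**Lemma 5.1** (Centroid policy). *The function $F_\tau$ is convex, and $\|z^*\|\le3\eta$. If $|w'_t-w_t|_{\kappa,t}\le\Delta$ for all $t\le h$, then every $f:S\to[0,1]$ satisfies*
$$\sup_\pi\mathbb E_\pi[Z_hf(s_{h+1})]\le(d+1)\Big(\mathbb E_{\pi[w']}[Z_hf(s_{h+1})]+5\sqrt d\,\eta\Big).$$

Weights can be learned only in the seminorm $|\cdot|_{\kappa,t}$, whereas rounding needs accuracy in each coordinate. With $\lambda=\Delta/(2B^2)$, we therefore pass to the representative
$$\mathrm{Rep}_{\kappa,t}(w)=\operatorname*{argmin}_{u\in\mathbb R^d}\big\{|u-w|_{\kappa,t}+\lambda\|u\|^2\big\}.$$
If $\|w\|\le B$, comparison with $u=w$ gives
$$\|\mathrm{Rep}_{\kappa,t}(w)\|\le B,\qquad|\mathrm{Rep}_{\kappa,t}(w)-w|_{\kappa,t}\le\Delta/2.\tag{4}$$

The *rounder* with tolerance $\beta$ receives numbers $\hat y_1,\hat y_2,\dots$ one at a time. It starts from $k_0=0$. On receiving $\hat y_i$, it finds the largest integer $k_i\le\hat y_i/(2\beta)$ with $k_i\equiv k_{i-1}\pmod i$ and outputs $2\beta k_i$.

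**Lemma 5.2** (Sequential rounding). *Fix $y\in\mathbb R^D$. If $|\hat y_i-y_i|\le\beta$, then the $i$-th output is within $3D\beta$ of $y_i$. The inputs with $\|\hat y-y\|_\infty\le\beta$ produce at most $D+1$ distinct output sequences.*

**Lemma 5.3** (Deterministic policies). *Let $1\le\ell\le H-1$, and let $\pi$ be a randomized policy for the levels below $\ell$. There is a multiset $\mathrm{Det}(\pi)$ of $\mathrm{poly}(d,H,1/\eta)$ deterministic policies, depending only on $\pi,\phi,s_0,H$ and $\eta$, with the following property. In every linear MDP with features $\phi$ and initial state $s_0$, and for every $f:S\to[0,1]$, the average of $\mathbb E_{\pi'}f(s_\ell)$ over $\pi'\in\mathrm{Det}(\pi)$ is within $\eta$ of $\mathbb E_\pi f(s_\ell)$.*

## 6 Strongly $k$-list Replicable Algorithm for Linear MDPs

A *schedule* is a map $p:\{1,\dots,H-1\}\to[H]$ with $p(\ell)<\ell$. The *depth* of $\ell$ is the number of applications of $p$ that take $\ell$ to $0$. Let $J$ be the largest depth, and let
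$$W=\sum_{\ell=1}^{H-1}(\ell-p(\ell)),\qquad D=d(W+H-1).$$
Set
$$\Lambda=(d+1)^J,\qquad r=\frac{\epsilon}{16d^2H^2},\qquad\eta=\frac r{12J\sqrt d\,\Lambda},$$
take $B,\tau,\Delta,\lambda$ as in Section 5, and then set
$$\beta=\frac\Delta{6D\sqrt d},\quad\alpha=\frac{\eta\lambda^2\beta^4}{256d},\quad m=\Big\lceil\frac{2BH}\alpha\Big\rceil,\quad\zeta=\frac r{H^2m},\quad L=\frac{2B}\zeta,\quad\omega=\frac{\zeta r}{4d\Lambda}.$$
These parameters and their reciprocals are bounded by a fixed polynomial in $d,H,\Lambda,1/\epsilon$. The truncation thresholds are $r_j=r+jH\zeta$ for $0\le j\le Hm+1$, so $r_{Hm}=2r$. For a large absolute constant $C_0$, the repetition count is
$$n=\Big\lceil C_0\,dB^4\omega^{-4}\log\frac{BLHm}{\omega\delta}\Big\rceil.$$

The algorithm builds roll-in policies $\pi^{(\ell)}$, each defined on the levels below $\ell$. The policy $\pi^{(0)}$ is empty, and $\mathrm{Det}(\pi^{(0)})=\{\pi^{(0)}\}$. The multiset $\Pi_t$ has one policy for each $\pi'\in\mathrm{Det}(\pi^{(t)})$ and each $i\in\{1,\dots,d\}$. That policy follows $\pi'$ below level $t$, plays $b_i(s)$ at level $t$, and plays a fixed action afterwards.

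Given observed transitions $(s,a,s')$ at level $t$, let $\hat\mu_t[f]$ be the minimum-norm minimizer of $\sum(\langle\phi(s,a),u\rangle-f(s'))^2$ over $\|u\|\le B/2$. It is continuous in the targets $f(s')$, because the fitted values are their projection onto a closed convex set. The *empirical* version of (3) replaces $\mu_t$ by $\hat\mu_t$ and clips $\psi_\sigma$ to $[-H,H]$. Its weights have norm at most $B$.

**Algorithm 1.** *Input:* $\epsilon$, $\delta$ and a schedule $p$. Start one rounder with tolerance $\beta$. For stages $h=0,\dots,H-1$:

1. **Sample.** For each $t<h$, execute every policy in $\Pi_t$ for $n$ episodes. Form $\hat\mu_t$ from these fresh episodes only.
2. **Filter.** For $t<h$, set $\hat\kappa^h_t(s)=\frac1m\sum_{j=hm+1}^{hm+m}\mathbf 1[s\in\hat G^j_t]$.
3. **Truncate** (if $h\le H-2$). For $hm<j\le Hm$, let $\widehat{\mathrm{Reach}}{}^j_h(v)$ be the empirical value of the reach problem with filter $(\mathbf 1_{\hat G^j_t})_{t<h}$. Set
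$$\hat G^j_h=\big\{s:\ \widehat{\mathrm{Reach}}{}^j_h(v)\ge r_j\text{ for all }v\in L\mathbb B\text{ with }N_s(v)>1\big\}.$$
4. **Plan**, using the filter $\hat\kappa^h$.
   - If $h\le H-2$, let $\hat F_\sigma$ denote the empirical value of the feature problem. Let $\hat c$ be the centroid of
   $$\hat C=\{y:\langle z,y\rangle\le\hat F_0(z)+\eta+\alpha\text{ for all unit }z\},$$
   or $0$ if $\hat C$ has no interior. Let $\hat z$ minimize $\hat F_\tau(z)-\langle\hat c,z\rangle+\frac12\|z\|^2$ over $\mathbb B$. Let $\hat w^h_t$ be the empirical weights for $(\tau,\hat z)$, and put $T_h=\{p(h+1),\dots,h\}$.
   - If $h=H-1$, let $\hat w^h_t$ be the empirical weights of the reward problem, and put $T_h=[H-1]$.
5. **Round.** For $t\in T_h$ in increasing order, feed the coordinates of $\hat y^h_t=\mathrm{Rep}_{\hat\kappa^h,t}(\hat w^h_t)$ to the rounder. Call the resulting vector $\tilde w^h_t$.
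6. **Extend or return.** If $h\le H-2$, let $\pi^{(h+1)}$ follow $\pi^{(p(h+1))}$ below level $p(h+1)$ and use the rule with weight $\tilde w^h_t$ at each $t\in T_h$. If $h=H-1$, return the policy that maximizes $\langle\phi(s,a),\tilde w^h_t\rangle$ at levels $t\le H-2$ and maximizes the reward at level $H-1$.

**Theorem 6.1.** *For every schedule and every linear MDP $M$, there is a set $\mathrm{Trace}(M)$ of size at most $d(W+H-1)+1$ with the following property. With probability at least $1-\delta$, the trace of Algorithm 1 lies in $\mathrm{Trace}(M)$ and the returned policy is $\epsilon$-optimal. The algorithm always uses at most $(d+1)^{O(J)}\mathrm{poly}(d,H,1/\epsilon)\log(2/\delta)$ episodes.*

**Corollary 6.2.** *For every integer $q\ge1$, the following strong list sizes are achievable. In each case the number of episodes is the stated factor times $\mathrm{poly}(d,H,1/\epsilon)\log(2/\delta)$.*

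1. *Size $dH(qH^{1/q}+1)$, with factor $(d+1)^{O(q)}$.*
2. *Size $dH(\lceil\log_2H\rceil+1)$, with factor $(d+1)^{O(\log H)}$.*
3. *Size $(q+1)dH$, with factor $(d+1)^{O(qH^{1/q})}$.*

Both statements are proved in Appendix C.

## 7 Conclusion

List replicability does not require a small state space. In linear MDPs the optimal weak list size is $\Theta(dH)$, and polynomially many episodes suffice to confine the whole trace to a list larger by a factor $O(H^\gamma)$. This paper leaves open whether strong list size $O(dH)$ is possible with polynomially many episodes. Polynomial running time and a $1/\epsilon^2$ sample rate are further natural goals.

## A Missing Proofs in Section 5

**Proof of Lemma 5.1.**

*Step 1: perturbing the weights.* We claim that any two weight sequences satisfy
$$\|\Phi(\pi[w])-\Phi(\pi[w'])\|\le\sum_{t\le h}\sqrt{2d\,|w_t-w'_t|_{\kappa,t}/\tau}.\tag{5}$$
It suffices to treat sequences that differ at one level $t$. Put $x=x(s,w_t)$ and $x'=x(s,w'_t)$. Adding their first-order optimality conditions gives
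$$\tau\|x-x'\|^2\le\langle w_t-w'_t,x-x'\rangle\le2N_s(w_t-w'_t).$$
Since $\kappa_t^2\le\kappa_t$, we get $\kappa_t(s)\|x-x'\|\le\sqrt{2|w_t-w_t'|_{\kappa,t}/\tau}$.

For a unit vector $u$,
$$\langle u,\Phi(\pi[w])-\Phi(\pi[w'])\rangle=\mathbb E\big[Z_t\,\kappa_t(s_t)\langle x(s_t,w_t)-x(s_t,w'_t),v\rangle\big].$$
Here $v=u$ if $t=h$. If $t<h$, then $v=\mu_t[f]$, where $f(s)$ is the expectation of $\kappa_{t+1}(s_{t+1})\cdots\kappa_h(s_h)\langle u,\phi(s_h,a_h)\rangle$ starting from $s_{t+1}=s$. As $|f|\le1$, we have $\|v\|\le\sqrt d$ in both cases, which proves (5).

*Step 2: attaining the centroid.* Let $x^\pi_t(s)$ be the mean feature that $\pi$ chooses at $(s,t)$. Backward induction in (3) gives
$$F_\sigma(z)=\max_\pi\Big\{\langle z,\Phi(\pi)\rangle-\frac\sigma2\,\mathbb E_\pi\sum_{t\le h}Z_t\,\kappa_t(s_t)\|x^\pi_t(s_t)\|^2\Big\}.$$
For $\sigma=\tau$, the maximum is attained by $\pi[w(z)]$, where $w(z)$ denotes the weights for $(\tau,z)$. Hence $F_\tau$ is convex, $F_0-\eta^2/2\le F_\tau\le F_0$, and $\Phi(\pi[w(z)])$ is a subgradient of $F_\tau$ at $z$.

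By (1) and backward induction, $N_s(w_t(z)-w_t(z'))\le\|z-z'\|$ for all $s$ and $t$. So by (5), the subgradient $\Gamma(z)=\Phi(\pi[w(z)])-c+z$ of $\Psi$ is continuous in $z$. Since $z^*$ minimizes $\Psi$, we have $\langle\Gamma(z^*+au),u\rangle\ge0$ for all $u$ and all $a>0$. Letting $a\to0$ gives $\Gamma(z^*)=0$. Thus $\Phi(\pi[w])=c-z^*$ for the centroid weights $w$.

Because $c\in K+\eta\mathbb B$, we have $\langle c,z\rangle\le F_0(z)+\eta\|z\|$. Therefore
$$0\ge\Psi(0)\ge\Psi(z^*)\ge-\eta^2/2-\eta\|z^*\|+\|z^*\|^2/2,$$
and $\|z^*\|\le3\eta$. For $w'$ as in the lemma, each summand in (5) is at most $\eta/H$. It follows that $\|\Phi(\pi[w'])-c\|\le4\eta$.

*Step 3: coverage.* The Minkowski–Radon inequality states that a convex body $C\subset\mathbb R^d$ with centroid $c$ satisfies $-(C-c)\subseteq d(C-c)$ (Bonnesen and Fenchel, 1934). So $c-(y-c)/d\in C$ for all $y\in C$. Consequently, every affine function $\varphi$ that is nonnegative on $C$ satisfies $\varphi\le(d+1)\varphi(c)$ on $C$.

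Let $v=\mu_h[f]$. Then $\langle v,\Phi(\pi)\rangle=\mathbb E_\pi[Z_hf(s_{h+1})]\ge0$ for every $\pi$, so $\varphi(y)=\langle v,y\rangle+\eta\|v\|$ is nonnegative on $C$. Hence
$$\langle v,\Phi(\pi)\rangle\le(d+1)\varphi(c)\le(d+1)\big(\langle v,\Phi(\pi[w'])\rangle+5\eta\|v\|\big).$$
Since $\|v\|\le\sqrt d$, the lemma follows. ∎

**Proof of Lemma 5.2.** We have $0\le\hat y_i-2\beta k_i<2\beta i$, which gives the error bound.

Let $a_i=\lfloor y_i/(2\beta)-1/2\rfloor$. Then $\lfloor\hat y_i/(2\beta)\rfloor\in\{a_i,a_i+1\}$, so
$$k_i\in\{a_i-i+1,\dots,a_i+1\}.$$
This is a fixed set of $i+1$ consecutive integers. In particular, the $i$ possible values of $k_{i-1}$ are distinct modulo $i$, so $k_i$ determines $k_{i-1}$. The whole sequence is therefore determined by $k_D$, which takes at most $D+1$ values. ∎

**Proof of Lemma 5.3.** We combine Maurey's sampling argument with the subsampling idea of Newman (1991).

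Let $q=\lceil4dH^2/\eta^2\rceil$. The average feature of $q$ independent actions drawn from $\pi_t(\cdot\mid s)$ has mean squared distance at most $1/q$ from $x_t^\pi(s)$. So some tuple of $q$ actions has average feature within $q^{-1/2}$ of $x_t^\pi(s)$. Let $(\pi_{t,i}(s))_{i\in[q]}$ be the first such tuple.

Replacing $\pi_t$ by a uniform choice from this tuple changes $\mathbb Ef(s_\ell)$ by at most $\sqrt{d/q}$. Doing so at every level changes it by at most $\eta/2$. The resulting trajectory law is the uniform mixture, over $\mathbf i\in[q]^\ell$, of the laws of the deterministic policies $(\pi_{t,i_t})_{t<\ell}$.

Under the policy indexed by $\mathbf i$, the mean feature at level $\ell-1$ is
$$Y_M(\mathbf i)=Q_{\ell-1,i_{\ell-1}}\cdots Q_{1,i_1}\,\phi(s_0,\pi_{0,i_0}(s_0))\in\mathbb B.$$
Here $Q_{t,i}$ is the $d\times d$ matrix defined by $Q_{t,i}^\top u=\mu_{t-1}[\langle u,\phi(\cdot,\pi_{t,i}(\cdot))\rangle]$. It has operator norm at most $\sqrt d$.

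If the matrices of two MDPs agree to within $\eta/(8Hd^H)$ in operator norm, telescoping shows that their vectors $Y_M(\mathbf i)$ agree to within $\eta/(8\sqrt d)$. The matrices have at most $qHd^2$ entries in total. So the class of linear MDPs with features $\phi$ contains a net of this accuracy with log-cardinality $O(qH^2d^2\log(dH/\eta))$.

By Hoeffding's inequality and a union bound, some multiset of $\mathrm{poly}(d,H,1/\eta)$ indices approximates the mean of $Y_M$ to within $\eta/(4\sqrt d)$ for every $M$ in the net. It then does so to within $\eta/(2\sqrt d)$ for every $M$. Let $\mathrm{Det}(\pi)$ correspond to the first such multiset. Taking inner products with $\mu_{\ell-1}[f]$ bounds the additional error by $\eta/2$. ∎

## B Structural Properties of Truncation in Linear MDPs

**Definition B.1.** For $0\le j\le Hm+1$, define by induction on $t\in[H]$
$$\mathrm{Reach}^j_t(v)=\sup_\pi\mathbb E_\pi\Big[g_v(s_t)\prod_{u<t}\mathbf 1[s_u\in G^j_u]\Big],$$
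$$G^j_t=\big\{s:\ \mathrm{Reach}^j_t(v)\ge r_j\text{ for all }v\in L\mathbb B\text{ with }N_s(v)>1\big\}.$$

The sets $G_t^j$ and $\hat G_t^j$ are measurable, since their complements are given by open conditions on $(\phi(s,a))_{a\in A}$. With one-hot features, $s\in G^j_t$ exactly when some policy reaches $s$ at level $t$ through kept states with probability at least $r_j$. Up to the treatment of equality, this is the rule of Zhang et al. (2025).

**Lemma B.2.** *For all $t$ and $j\le Hm$, we have $\mathrm{Reach}^{j+1}_t\le\mathrm{Reach}^j_t$ and $G^{j+1}_t\subseteq G^j_t$.*

*Proof.* The inclusions at the levels below $t$ give the inequality at level $t$. Together with $r_{j+1}>r_j$, the inequality gives the inclusion at level $t$. ∎

The next lemma shows that truncation loses little probability, whatever the number of states. Its proof is a leave-one-out argument of the kind used by Gärtner and Welzl (2001).

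**Lemma B.3.** *Every policy satisfies $\Pr[s_t\notin G^j_t\text{ for some }t]\le4d^2Hr_j$.*

*Proof.* Fix the policy and a level $t$. Call a trajectory *alive* if $s_u\in G_u^j$ for all $u<t$. Let $P$ be the probability that a trajectory is alive and has $s_t\notin G^j_t$. It suffices to show $P\le4d^2r_j$.

Draw $k+1$ independent trajectories, where $k=\lfloor1/(2dr_j)\rfloor\ge1$. Let $Y_i$ be the seminorm $N_{s_t}$ of trajectory $i$ if it is alive, and the zero seminorm otherwise. Call $i$ *exposed* if $Y_i(v)>d\max_{l\ne i}Y_l(v)$ for some $v$.

Take a barycentric spanner of all the vectors $\phi(s_t,a)$ of the alive trajectories, if there are any. Its members come from at most $d$ trajectories, and no other trajectory is exposed. By symmetry,
$$\Pr[0\text{ is exposed}]\le d/(k+1)\le2d^2r_j.$$

Now condition on trajectory $0$, and suppose that it is alive with $s_t\notin G_t^j$. Then some $v$ has $Y_0(v)>1$ and $\mathrm{Reach}^j_t(v)<r_j$. For $l\ge1$ we have $\mathbb E\min\{1,Y_l(v)\}<r_j$, so $\Pr[Y_l(v)\ge1/d]\le dr_j$. With probability at least $1-kdr_j\ge1/2$, all these $Y_l(v)$ are below $1/d$, and then $0$ is exposed. Hence $P/2\le2d^2r_j$. ∎

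**Definition B.4.** The *canonical filter* of stage $h$ is
$$\kappa^h_t(s)=\frac1m\sum_{j=hm+1}^{hm+m}\mathbf 1[s\in G^j_t],\qquad t<h,$$
and $Z^h_t=\prod_{u<t}\kappa^h_u(s_u)$. For $h\le H-2$, let $w^h_t$ be its centroid weights. For $h=H-1$, let $w_t^h$ be the weights of its reward problem. The *canonical vectors* are $y^h_t=\mathrm{Rep}_{\kappa^h,t}(w^h_t)$ for $t\in T_h$.

The canonical vectors have $D$ coordinates in total and depend only on $M$, $\epsilon$ and $p$. By Lemma B.2,
$$\mathbf 1_{G_t^{(h+1)m}}\le\kappa^h_t\le\mathbf 1_{G^{hm}_t}\qquad(t<h).\tag{6}$$
In particular, $\kappa_t^h\le\kappa_t^{h'}$ whenever $t<h'\le h$.

## C Missing Proofs in Section 6

Fix a stage $h$ and a level $t<h$. Let $\mathcal F_{h,t}$ consist of

- the functions $g_v$ with $\|v\|\le L$, and
- the functions $\kappa_{t+1}\cdot\mathrm{clip}\,\psi_\sigma(\cdot,w)$, where $\|w\|\le B$, $\sigma\in\{0,\tau\}$, and $\kappa$ is one of the at most $Hm+1$ filters used in Steps 3 and 4 of stage $h$.

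This class contains every function to which stage $h$ applies $\hat\mu_t$. It is determined before the episodes of stage $h$ are drawn, because those filters involve only sets computed in earlier stages.

Let $\nu_t$ be the law of $(s_t,a_t)$ under a uniformly random member of $\Pi_t$, and let $\|v\|_{\nu_t}^2=\mathbb E_{\nu_t}\langle\phi,v\rangle^2$.

**Lemma C.1.** *With probability at least $1-\delta$, the following event $\mathcal E$ holds: in every stage $h$, for all $t<h$ and $f\in\mathcal F_{h,t}$,*
$$\|\hat\mu_t[f]-\mu_t[f]\|_{\nu_t}\le\omega.$$

*Proof.* Fix $h$ and $t$, and condition on the earlier stages. The data are at least $n$ independent transitions, whose state-action laws average to $\nu_t$.

For $\|u\|\le B/2$ and $f\in\mathcal F_{h,t}$, the loss $(\langle\phi,u\rangle-f(s'))^2$ lies in $[0,B^2]$. It is $2B$-Lipschitz in $u$, and in $f$ under the supremum norm. By (1), $\mathcal F_{h,t}$ is a union of $O(Hm)$ families, each a $1$-Lipschitz image of a ball of radius at most $L$ in $\mathbb R^d$.

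Apply Hoeffding's inequality, with deviation $\omega^2/4$, on nets of mesh $\omega^2/(32B)$. By the choice of $n$, with probability at least $1-\delta/H^2$ the average loss is within $\omega^2/2$ of its expectation for all $(u,f)$. The vector $\mu_t[f]$ is feasible, and the expected average loss of $u$ exceeds that of $\mu_t[f]$ by exactly $\|u-\mu_t[f]\|^2_{\nu_t}$. This gives the bound for $(h,t)$. A union bound finishes the proof. ∎

Call stage $h$ *good* if both of the following hold.

- **(a)** If $h\le H-2$, then $G^{j+1}_h\subseteq\hat G^j_h\subseteq G^{j-1}_h$ for all $hm<j\le Hm$.
- **(b)** $\|\hat y^h_t-y^h_t\|\le\beta$ for all $t\in T_h$.

In a good stage, Lemma 5.2 gives $\|\tilde w^h_t-y^h_t\|\le3D\beta\sqrt d=\Delta/2$. With (4), this yields
$$|\tilde w^h_t-w^h_t|_{\kappa^h,t}\le\Delta\qquad(t\in T_h).\tag{7}$$

**Lemma C.2** (Coverage). *Let $\ell\ge1$ have depth $k$, and suppose that the stages before $\ell$ are good. Then every $f:S\to[0,1]$ satisfies*
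$$\sup_\pi\mathbb E_\pi[Z^{\ell-1}_{\ell-1}f(s_\ell)]\le(d+1)^k\big(\mathbb E_{\pi^{(\ell)}}f(s_\ell)+5k\sqrt d\,\eta\big).$$

*Proof.* We use induction on $k$. Put $h=\ell-1$ and $\ell'=p(\ell)$. Let $w'_t=w^h_t$ for $t<\ell'$, and $w'_t=\tilde w^h_t$ for $t\in T_h$. By (7) and Lemma 5.1, the left side is at most
$$(d+1)\big(\mathbb E_{\pi[w']}[Z^h_hf(s_\ell)]+5\sqrt d\,\eta\big).$$
If $\ell'=0$, then $\pi[w']=\pi^{(\ell)}$, and the claim follows from $Z_h^h\le1$.

Otherwise, let $f'(s)$ be the expectation of $f(s_\ell)$ when $\pi^{(\ell)}$ is run from $s$ at level $\ell'$. The policies $\pi[w']$ and $\pi^{(\ell)}$ agree from level $\ell'$ on. By (6), $Z^h_h\le Z^{\ell'-1}_{\ell'-1}$, and the latter depends only on states before level $\ell'$. The Markov property and the induction hypothesis give
$$\mathbb E_{\pi[w']}[Z^h_hf(s_\ell)]\le\mathbb E_{\pi[w']}[Z^{\ell'-1}_{\ell'-1}f'(s_{\ell'})]\le(d+1)^{k-1}\big(\mathbb E_{\pi^{(\ell')}}f'(s_{\ell'})+5(k-1)\sqrt d\,\eta\big).$$
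Finally, $\mathbb E_{\pi^{(\ell')}}f'(s_{\ell'})=\mathbb E_{\pi^{(\ell)}}f(s_\ell)$ by Step 6. ∎

The next lemma resolves the circularity described in Section 4. The coverage error $\eta$ does not appear in the accuracy that it guarantees.

**Lemma C.3** (Pointwise accuracy). *Suppose that $\mathcal E$ holds and the stages before $h$ are good. Then in stage $h$, for all $t<h$, $f\in\mathcal F_{h,t}$ and $s\in G^{hm}_t$,*
$$N_s(\hat\mu_t[f]-\mu_t[f])\le\zeta.$$

*Proof.* We first show that for every $u$,
$$\mathrm{Reach}^{tm}_t(u)\le\Lambda d\,\|u\|_{\nu_t}+r/2.\tag{8}$$
For $t\ge1$, inequality (6) and Lemmas C.2 and 5.3 give
$$\mathrm{Reach}^{tm}_t(u)\le\sup_\pi\mathbb E_\pi[Z^{t-1}_{t-1}g_u(s_t)]\le\Lambda\big(\mathbb E_{\nu_t}g_u+6J\sqrt d\,\eta\big)=\Lambda\,\mathbb E_{\nu_t}g_u+r/2.$$
For $t=0$ we simply have $\mathrm{Reach}^0_0(u)=\mathbb E_{\nu_0}g_u$. Under $\nu_t$ the action is $b_i(s)$ for a uniform $i$, so (2) gives $\mathbb E_{\nu_t}g_u\le d\,\mathbb E_{\nu_t}|\langle\phi,u\rangle|\le d\|u\|_{\nu_t}$. This proves (8).

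Let $v=\hat\mu_t[f]-\mu_t[f]$, so that $\|v\|\le B$ and $\|v\|_{\nu_t}\le\omega$. Suppose that $N_s(v)>\zeta$, and put $u=2v/N_s(v)$. Then $\|u\|\le L$ and $N_s(u)=2$. Since $s\in G_t^{hm}\subseteq G^{tm}_t$, Definition B.1 gives $\mathrm{Reach}^{tm}_t(u)\ge r$. But (8) gives $\mathrm{Reach}^{tm}_t(u)<2\Lambda d\omega/\zeta+r/2=r$, a contradiction. ∎

**Lemma C.4** (Error propagation). *Assume the hypotheses of Lemma C.3. Run one of the empirical recursions of stage $h$, with filter $\hat\kappa$. Run the exact recursion of the same type with a filter $\kappa$ (with $\|z\|\le1$ in the feature problem). Suppose that $\|\hat\kappa_t-\kappa_t\|_\infty\le\chi$ for all $t$ and that $\|\hat V_h-V_h\|_\infty\le\iota$. Then*
$$\|\hat V_t-V_t\|_\infty\le\iota+(h-t)(\zeta+H\chi).$$
*For $t<h$ and $s\in G^{hm}_t$, the same bound holds for $N_s(\hat w_t-w_t)$.*

*Proof.* For $s\in G^{hm}_t$, Lemma C.3 and (1) give
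$$N_s(\hat w_t-w_t)\le\zeta+\|\hat V_{t+1}-V_{t+1}\|_\infty.$$
Since $|\psi_\sigma(s,w_t)|\le H$, clipping does not increase the error. So for every $s$,
$$|\hat V_t(s)-V_t(s)|\le\hat\kappa_t(s)N_s(\hat w_t-w_t)+H\chi.$$
Stage $h$ uses only indices $j>hm$, so by (a) the function $\hat\kappa_t$ vanishes outside $G^{hm}_t$. Backward induction completes the proof. ∎

**Lemma C.5.** *On $\mathcal E$, every stage is good.*

*Proof.* Assume that the stages before $h$ are good.

*Property (a).* Fix $j$ with $hm<j\le Hm$. By (a) for the earlier stages, the exact value of the reach problem with filter $(\mathbf 1_{\hat G^j_t})_{t<h}$ lies between $\mathrm{Reach}^{j+1}_h(v)$ and $\mathrm{Reach}^{j-1}_h(v)$. Lemma C.4 with $\chi=\iota=0$ gives, for all $v\in L\mathbb B$,
$$\mathrm{Reach}^{j+1}_h(v)-H\zeta\le\widehat{\mathrm{Reach}}{}^j_h(v)\le\mathrm{Reach}^{j-1}_h(v)+H\zeta.$$
Consecutive thresholds differ by $H\zeta$, so $G^{j+1}_h\subseteq\hat G^j_h\subseteq G^{j-1}_h$.

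*The filters.* Sum the inclusions (a) for level $t<h$ over $hm<j\le hm+m$. The resulting bounds telescope and give $\|\hat\kappa^h_t-\kappa^h_t\|_\infty\le1/m$. So Lemma C.4 applies to $\hat\kappa^h$ and $\kappa^h$, with error at most
$$\iota+H(\zeta+H/m)\le\iota+\alpha.\tag{9}$$
Put $\xi=\sqrt{d\alpha/\eta}=\lambda\beta^2/16$, and note that $2B/m\le\alpha\le\xi$.

We will twice use the following standard fact. Suppose that $\Theta-a\|\cdot\|^2$ is convex, with $a>0$, and that $x^*$ minimizes $\Theta$. Suppose that $\hat x$ minimizes $\hat\Theta$ over a set containing $x^*$, and that $|\hat\Theta-\Theta|\le e$ on this set. Then
$$a\|\hat x-x^*\|^2\le\Theta(\hat x)-\Theta(x^*)\le2e.\tag{10}$$

*The centroid, for $h\le H-2$.* By (9), $|\hat F_\sigma-F_\sigma|\le\alpha$ on $\mathbb B$ for $\sigma\in\{0,\tau\}$. Comparing support functions gives $C\subseteq\hat C\subseteq C+2\alpha\mathbb B$. The body $C$ contains a ball of radius $\eta$, say with center $y_0$, so
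$$\hat C\subseteq y_0+(1+2\alpha/\eta)(C-y_0).$$
Hence $\hat C\setminus C$ has at most a fraction $1-(1+2\alpha/\eta)^{-d}\le2d\alpha/\eta$ of the volume of $\hat C$. Both bodies lie in $2\mathbb B$, so $\|\hat c-c\|\le8d\alpha/\eta$.

The objective that defines $\hat z$ is therefore within $9d\alpha/\eta$ of $\Psi$ on $\mathbb B$. By Lemma 5.1, $z^*\in\mathbb B$. Inequality (10) with $a=1/2$ gives $\|\hat z-z^*\|\le6\xi$.

*Property (b).* Apply (9), with $\iota=6\xi$ if $h\le H-2$ and $\iota=0$ if $h=H-1$. By (6), $\kappa_t^h$ vanishes outside $G_t^{hm}$ for $t<h$. So
$$|\hat w^h_t-w^h_t|_{\kappa^h,t}\le7\xi\qquad(t\in T_h),$$
where the case $t=h$ is the bound on $\|\hat z-z^*\|$. For $\|u\|\le B$ it follows that
$$\Big|\,|u-\hat w^h_t|_{\hat\kappa^h,t}-|u-w^h_t|_{\kappa^h,t}\Big|\le2B/m+7\xi\le8\xi.$$
Both representatives lie in $B\mathbb B$ by (4). Inequality (10) with $a=\lambda$ gives $\lambda\|\hat y^h_t-y^h_t\|^2\le16\xi=\lambda\beta^2$. ∎

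**Proof of Theorem 6.1.** The algorithm uses at most $H^2n\max_t|\Pi_t|$ episodes. By Lemma 5.3 and the choice of parameters, this is within the stated bound. Now assume $\mathcal E$, which has probability at least $1-\delta$.

*List size.* By Lemma C.5, each of the $D$ inputs to the rounder is within $\beta$ of the corresponding canonical number. By Lemma 5.2, the outputs form one of at most $D+1$ sequences, and this collection is determined by $M$, $\epsilon$ and $p$. The outputs determine every $\pi^{(\ell)}$, every $\Pi_t$ and the returned policy. The policies are executed in a fixed order and a fixed number of times. So the outputs determine the trace.

*Optimality.* Let $\kappa=\kappa^{H-1}$, and let $V_t$ and $w_t$ come from its reward problem. For a deterministic policy $\pi$, set $U^\pi_H=0$ and
$$U^\pi_t(s)=\kappa_t(s)\,\mathbb E_\pi\big[\langle\phi(s_t,a_t),\theta_t\rangle+U^\pi_{t+1}(s_{t+1})\mid s_t=s\big].$$
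Then $U^\pi_t\le V_t$. Since rewards are nonnegative, also $U_0^\pi(s_0)\le V^\pi$.

Let $\hat\pi$ be the returned policy. By (7), at every state and level,
$$\kappa_t(s)\Big(\max_a\langle\phi(s,a),w_t\rangle-\langle\phi(s,\hat\pi_t(s)),w_t\rangle\Big)\le2\Delta.$$
Backward induction gives $V^{\hat\pi}\ge U^{\hat\pi}_0(s_0)\ge V_0(s_0)-2H\Delta$.

By (6), $\kappa_t=1$ on $G^{Hm}_t$. Lemma B.3, applied to an optimal policy $\pi^*$, gives
$$V_0(s_0)\ge U^{\pi^*}_0(s_0)\ge V^*-H\cdot4d^2H\cdot2r=V^*-\epsilon/2.$$
Since $2H\Delta\le\epsilon/2$, the policy $\hat\pi$ is $\epsilon$-optimal. ∎

**Proof of Corollary 6.2.** The list size in Theorem 6.1 is at most $d(W+H)$. Let $b=\lceil H^{1/q}\rceil$, so that each $\ell<H$ has at most $q$ digits in base $b$. At most $H/b^i$ of these numbers have their lowest nonzero digit in position $i$.

For part 1, let $p$ set the lowest nonzero digit to zero. Then $J\le q$ and $W\le q(b-1)H\le qH^{1+1/q}$. Part 2 is the case $q=\lceil\log_2H\rceil$, in which $b=2$. For part 3, let $p$ decrease the lowest nonzero digit by one. Then $J\le q(b-1)\le qH^{1/q}$ and $W\le qH$. ∎

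## D Weakly $k$-list Replicable Algorithm for Linear MDPs

**Theorem D.1.** *There is an algorithm using $\mathrm{poly}(d,H,1/\epsilon)\log(2/\delta)$ episodes with the following property. Every linear MDP has a list of at most $d(H-1)+1$ policies, all $\epsilon$-optimal, that contains the output with probability at least $1-\delta$.*

*Proof.* Run Algorithm 1 with $p\equiv0$, so that $J=1$, and start a new rounder at stage $H-1$. The error bound of Lemma 5.2 still holds. So Lemmas C.1–C.5 and the proof of optimality are unchanged.

On $\mathcal E$, the new rounder receives $d(H-1)$ numbers, each within $\beta$ of the corresponding coordinate of the canonical vectors $y^{H-1}_t$. These vectors do not depend on the run. By Lemma 5.2, at most $d(H-1)+1$ output sequences occur on $\mathcal E$. Each determines the returned policy, which is $\epsilon$-optimal. ∎

## E Hardness Result

We use the Knaster–Kuratowski–Mazurkiewicz (KKM) lemma. Let $C_1,\dots,C_k$ be closed subsets of the probability simplex in $\mathbb R^k$. If every point $x$ of the simplex lies in some $C_i$ with $x_i>0$, then the sets have a common point.

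**Theorem E.1.** *Let $d\ge4$, $k=(d-3)(H-1)$, $\epsilon<1$ and $\delta<1/(k+1)$. Consider an algorithm for $d$-dimensional linear MDPs that uses a bounded number of episodes and returns an $\epsilon$-optimal deterministic policy with probability at least $1-\delta$. It is not weakly $(k-1,\delta)$-list replicable.*

*Proof.* Take states $s_0,s_+,s_-$ and actions $0,\dots,d-3$. The states $s_\pm$ are absorbing. The only reward is $1$, received at $s_+$ on the last level. At $s_0$, action $0$ stays at $s_0$. At level $t\le H-2$, an action $a\ge1$ moves from $s_0$ to $s_+$ with probability $P_{t,a}$, and to $s_-$ otherwise.

Assign distinct standard basis vectors as features to the $d-2$ pairs $(s_0,a)$, to $s_+$ and to $s_-$. Each coordinate of $\mu_t$ is then a probability measure, so this is a linear MDP of dimension $d$.

Index the $k$ pairs $(t,a)$ by $i$. A deterministic policy *selects* the first pair by which it leaves $s_0$, if there is one. Its value is $P_i$ if it selects $i$, and $0$ if it selects no pair.

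For $x$ in the simplex, let $M_x$ have $P=x/\|x\|_\infty$, so that $V^*=1$. Let $Q_i(x)$ be the probability that the output on $M_x$ selects $i$. It is continuous in $x$ because the number of episodes is bounded. Since $\epsilon<1$, an $\epsilon$-optimal policy selects some $i$ with $x_i>0$. So the closed sets
$$C_i=\{x:Q_i(x)\ge(1-\delta)/k\}$$
satisfy the hypothesis of the KKM lemma and have a common point $x^*$.

For any list of $k-1$ policies, there is a pair that none of them selects. On $M_{x^*}$, the output therefore falls outside the list with probability at least $(1-\delta)/k>\delta$. ∎
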